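# A one-pass proof of the generalization bound for optimization with hidden constraints

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the out-of-sample guarantee of Babier, Chan, Diamant and Mahmood for learned solutions to optimization problems with hidden constraints. The existing arguments combine concentration, symmetrization with a second sample, and one or two contraction inequalities. We use a single supermartingale that starts at the Rademacher complexity term and ends at the generalization error. The proof needs no second sample and no separate contraction inequality. It recovers the full theorem with a smaller complexity coefficient.

# 1. Introduction

Suppose that a decision-maker faces a stream of optimization problems whose feasible sets depend on an observed input in an unknown way. She trains a model on past inputs and uses its predictions as decisions. She would like to know how often the objective value of such a decision will be nearly optimal on a new input.

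Babier, Chan, Diamant and Mahmood (hereafter BCDM) answer this question in *Learning to optimize with hidden constraints*. They train the model against a barrier function whose support is slightly larger than the feasible set. Their main result, Theorem 3, bounds the probability of a large objective error in terms of the training error, the sample size, and the Rademacher complexity of the model class. This paper simplifies the proof of that theorem.

## 1.1. Motivating application

BCDM apply their method to radiation therapy. The input is an image of a patient, the decision is a dose distribution, and the hidden constraints are the clinical criteria that an oncologist would impose. Since the model is intended for new patients, the out-of-sample guarantee is the one of practical interest.

## 1.2. Contribution

The usual proof of a Rademacher bound first concentrates the generalization error around its mean by a martingale argument. It then estimates that mean by two further arguments, symmetrization and contraction. We change the process in the first step so that the mean never has to be estimated separately. The contributions are the following.

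1. We compare one centered loss directly with one Rademacher term of the unprojected model (Lemma 2). The proof is no longer than one inductive step of the usual contraction inequality.
2. This comparison yields a supermartingale, and one pass through the sample proves the theorem. The coefficient $\sqrt{2n}L_\infty$ of BCDM becomes $\sqrt nL$, where $L\le L_\infty$.
3. We measure loss by the distance to the interval of acceptable objective values. This removes the final case analysis of BCDM, and the barrier is then needed only at the training inputs.

# 2. Background and related work

Our argument draws on statistical learning and on online learning. Theorem numbers and comparisons refer to the BCDM preprint named above. A revised version appeared as Babier et al. (2025).

## 2.1. Rademacher bounds for decision rules

BCDM first prove a contraction inequality for the projection onto a polyhedron (their Lemma EC.3), using Khintchine's inequality and an induction over the sample. They then quote a generalization lemma of Bertsimas and Kallus (2020). That lemma rests on a second contraction inequality, on symmetrization, and on the inequality of McDiarmid (1989).

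The shortest route we know from existing results absorbs the projection into the loss. One then combines the standard Rademacher bound (Bartlett and Mendelson 2002) with a single vector contraction inequality, such as Corollary 4 of Maurer (2016). This is brief to cite, but the cited results contain the work. The table compares the arguments when they are written out in full.

| Step | BCDM | Shortest existing route | This paper |
|---|---|---|---|
| Exponential martingale estimate | 1 | 1 | 1 |
| Single-coordinate comparison lemma | 2 | 1 | 1 |
| Separate contraction induction | 2 | 1 | 0 |
| Symmetrization with a second sample | 1 | 1 | 0 |

The first half of the proof of Lemma 2 pairs opposite signs with two different models. This device comes from the contraction proofs of Ledoux and Talagrand (1991), Meir and Zhang (2003), and Maurer (2016). The second half passes directly to the centered loss, which makes symmetrization unnecessary.

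## 2.2. Potentials in online learning

A potential that keeps the observed past and fills the future with random signs is familiar from the random playout method of Cesa-Bianchi and Shamir (2011) and the relaxations of Rakhlin et al. (2012). Our supermartingale borrows this form. Rakhlin and Sridharan (2015) derive tail bounds from regret inequalities, and Lugosi and Neu (2023) derive generalization bounds from an online game with centered losses. The exponential estimate is the classical one of Hoeffding (1963) and Azuma (1967). We claim only the combination of these ideas, through Lemma 2, into a shorter proof.

# 3. Barrier optimization over a hidden feasible set

This section recalls the model of BCDM and proves the one property of barrier solutions that we need.

## 3.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dist}(y,\mathcal I)$ for the distance from a number $y$ to an interval $\mathcal I$. The vectors $\boldsymbol\sigma,\boldsymbol\sigma_1,\boldsymbol\sigma_2,\dots$ are uniform on $\{-1,1\}^n$ and independent of each other and of the inputs. As usual, the functions and suprema that we integrate are assumed to be measurable.

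We use two elementary facts, both proved in EC.1.

- Euclidean projection onto a nonempty closed convex set is 1-Lipschitz.
- (Hoeffding's lemma.) If $Y$ takes values in an interval of length $K$, then $\mathbb E e^{tY}\le e^{t\mathbb EY+t^2K^2/8}$ for all real $t$.

## 3.2. Problem setup

An input $\mathbf u\in\mathcal U$ has distribution $\mathbb P_{\mathbf u}$ and determines the problem

$$\mathbf{OP}(\mathbf u):\quad \min_{\mathbf x}\{f(\mathbf x)\mid \mathbf x\in\mathcal X(\mathbf u)\},\qquad f(\mathbf x)=\mathbf f^{\mathsf T}\mathbf x .$$

Each $\mathcal X(\mathbf u)$ is a nonempty compact subset of a known bounded polyhedron $\mathcal P\subset\mathbb R^n$. Let $\mathbf x^*(\mathbf u)$ be an optimal solution, and let $L=\|\mathbf f\|$ be the Lipschitz constant of $f$. Fix positive constants

$$K\ge\max_{\mathcal P}f-\min_{\mathcal P}f,\qquad L_\infty\ge\|\mathbf f\|_1 .$$

These lower bounds are the values that BCDM's proof assigns to their "sufficiently large" constants. Note that $L\le L_\infty$.

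The training inputs $\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_N$ are i.i.d. from $\mathbb P_{\mathbf u}$. The model class $\mathcal F$ is a fixed nonempty set of maps $F:\mathcal U\to\mathbb R^n$. The decision produced by $F$ is $F^*(\mathbf u)$, the Euclidean projection of $F(\mathbf u)$ onto $\mathcal P$.

## 3.3. The objective value of a barrier solution

**Definition 1 (BCDM).** A *$\delta$-barrier* is a function $B_\delta:\mathbb R^n\times\mathcal U\to[0,1)$ such that $B_\delta(\cdot,\mathbf u)$ is positive on $\mathcal X(\mathbf u)$ and vanishes at all points whose distance from $\mathcal X(\mathbf u)$ is at least $\delta$.

Fix a $\delta$-barrier and $\lambda>0$. Following BCDM, let $\mathbf x^\lambda(\mathbf u)$ be a minimizer of $f(\mathbf x)-\lambda\log B_\delta(\mathbf x,\mathbf u)$; the statement of their theorem presupposes that one exists. Fix a tolerance

$$\epsilon\ge-\lambda\log B_\delta(\mathbf x^*(\mathbf u),\mathbf u).$$

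BCDM take equality here. We allow both $\delta$ and $\epsilon$ to depend on $\mathbf u$ and suppress this in the notation. Define the interval

$$\mathcal I(\mathbf u)=\big[f(\mathbf x^*(\mathbf u))-\delta L,\ f(\mathbf x^*(\mathbf u))+\epsilon\big].$$

The next lemma is the part of BCDM's Theorem 1 that we use, and the argument is theirs.

**Lemma 1.** *For every $\mathbf u$, we have $f(\mathbf x^\lambda(\mathbf u))\in\mathcal I(\mathbf u)$.*

*Proof of Lemma 1.* We omit $\mathbf u$. Since $B_\delta<1$ and $\mathbf x^\lambda$ is a minimizer,

$$f(\mathbf x^\lambda)\le f(\mathbf x^\lambda)-\lambda\log B_\delta(\mathbf x^\lambda)\le f(\mathbf x^*)-\lambda\log B_\delta(\mathbf x^*)\le f(\mathbf x^*)+\epsilon .$$

In particular $B_\delta(\mathbf x^\lambda)>0$, so some feasible $\mathbf x$ lies within $\delta$ of $\mathbf x^\lambda$. Hence $f(\mathbf x^*)\le f(\mathbf x)\le f(\mathbf x^\lambda)+\delta L$. $\square$

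# 4. Out-of-sample $(\delta,\epsilon)$-optimality

We use the same complexity measure and normalization as BCDM.

**Definition 2 (Bertsimas and Kallus 2020).** The *multivariate Rademacher complexity* of $\mathcal F$ is

$$\mathfrak R_N(\mathcal F)=\frac2N\,\mathbb E\sup_{F\in\mathcal F}\sum_{i=1}^N\boldsymbol\sigma_i^{\mathsf T}F(\hat{\mathbf u}_i),$$

where the expectation is taken first over the signs and then over the inputs.

**Theorem 1.** *Let $\beta\in(0,1)$. With probability at least $1-\beta$ over the training inputs, every $F\in\mathcal F$ and every $\gamma>0$ satisfy*

$$
\begin{aligned}
&\mathbb P_{\mathbf u}\Big\{f(F^*(\mathbf u))-\epsilon-\gamma<f(\mathbf x^*(\mathbf u))<f(F^*(\mathbf u))+\delta L+\gamma\Big\}\\
&\quad\ge1-\frac1\gamma\left(\frac1N\sum_{i=1}^N\big|f(F^*(\hat{\mathbf u}_i))-f(\mathbf x^\lambda(\hat{\mathbf u}_i))\big|+K\sqrt{\frac{\log(1/\beta)}{2N}}+\sqrt n\,L\,\mathfrak R_N(\mathcal F)\right).
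\end{aligned}\tag{1}
$$

Theorem 3 of BCDM follows by taking $F$ to be the trained model, because $\sqrt nL\le\sqrt{2n}L_\infty$ and $\mathfrak R_N(\mathcal F)\ge0$.

## 4.1. The loss

Put $c=\sqrt nL$ and define

$$\ell_F(\mathbf u)=\operatorname{dist}\big(f(F^*(\mathbf u)),\mathcal I(\mathbf u)\big),\qquad \mu_F=\mathbb E_{\mathbf u}\ell_F(\mathbf u).$$

The event in (1) is exactly $\{\ell_F(\mathbf u)<\gamma\}$. Also $0\le\ell_F\le K$, because $\mathcal I(\mathbf u)$ contains $f(\mathbf x^*(\mathbf u))$ and both $\mathbf x^*(\mathbf u)$ and $F^*(\mathbf u)$ lie in $\mathcal P$.

For $F,G\in\mathcal F$ and $\mathbf v=F(\mathbf u)-G(\mathbf u)$,

$$\ell_F(\mathbf u)-\ell_G(\mathbf u)\le L\|\mathbf v\|=L\big\|\mathbb E_{\boldsymbol\sigma}[\boldsymbol\sigma\boldsymbol\sigma^{\mathsf T}\mathbf v]\big\|\le c\,\mathbb E_{\boldsymbol\sigma}|\boldsymbol\sigma^{\mathsf T}\mathbf v|.\tag{2}$$

The first inequality holds because the projection and the distance to an interval are 1-Lipschitz, while $f$ is $L$-Lipschitz. The equality holds because $\mathbb E[\boldsymbol\sigma\boldsymbol\sigma^{\mathsf T}]$ is the identity matrix. The last step is the triangle inequality with $\|\boldsymbol\sigma\|=\sqrt n$.

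## 4.2. Replacing one observation

**Lemma 2.** *For any real numbers $(a_F)_{F\in\mathcal F}$,*

$$\mathbb E_{\mathbf u}\sup_F\big\{a_F+\mu_F-\ell_F(\mathbf u)\big\}\le\mathbb E_{\mathbf u}\mathbb E_{\boldsymbol\sigma}\sup_F\big\{a_F+2c\,\boldsymbol\sigma^{\mathsf T}F(\mathbf u)\big\}.$$

*Proof of Lemma 2.* Let $M(\boldsymbol\sigma,\mathbf u)$ be the supremum on the right, and let $R=\mathbb E_{\mathbf u}\mathbb E_{\boldsymbol\sigma}M$. We may assume $R<\infty$. Since $\boldsymbol\sigma$ has mean zero, $\sup_Fa_F\le R$. The function

$$m(\mathbf u)=\sup_G\{a_G/2-\ell_G(\mathbf u)\}$$

is therefore bounded.

Evaluating one supremum at $F$ and the other at $G$, in the better of the two orders, gives

$$M(\boldsymbol\sigma,\mathbf u)+M(-\boldsymbol\sigma,\mathbf u)\ge a_F+a_G+2c\,\big|\boldsymbol\sigma^{\mathsf T}(F(\mathbf u)-G(\mathbf u))\big| .$$

Average over $\boldsymbol\sigma$, divide by two, apply (2), and take the supremum over $G$:

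$$\mathbb E_{\boldsymbol\sigma}M(\boldsymbol\sigma,\mathbf u)\ge a_F/2+\ell_F(\mathbf u)+m(\mathbf u).$$

Averaging over $\mathbf u$ gives $a_F/2+\mu_F\le R-\mathbb Em$. By definition, $a_F/2-\ell_F(\mathbf u)\le m(\mathbf u)$. The sum of these two inequalities is

$$a_F+\mu_F-\ell_F(\mathbf u)\le R-\mathbb Em+m(\mathbf u).$$

The right side does not depend on $F$ and has mean $R$. $\square$

## 4.3. One pass through the sample

*Proof of Theorem 1.* We may assume $\mathfrak R_N(\mathcal F)<\infty$. For $k=0,\dots,N$, define

$$V_k=\mathbb E_{>k}\sup_F\Big\{\sum_{i\le k}\big(\mu_F-\ell_F(\hat{\mathbf u}_i)\big)+2c\sum_{i>k}\boldsymbol\sigma_i^{\mathsf T}F(\hat{\mathbf u}_i)\Big\},$$

where $\mathbb E_{>k}$ averages over the signs and then over the inputs with index above $k$. Thus $V_k$ is a function of $\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_k$. Retaining a single $F$ shows that the sign average is at least $-NK$, so the inputs may be integrated in any order. The endpoints are

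$$V_0=cN\,\mathfrak R_N(\mathcal F),\qquad V_N=\sup_F\sum_{i=1}^N\big(\mu_F-\ell_F(\hat{\mathbf u}_i)\big).$$

For fixed $\hat{\mathbf u}_1,\dots,\hat{\mathbf u}_{k-1}$, the following statements hold.

1. $\mathbb E_{\hat{\mathbf u}_k}V_k\le V_{k-1}$. Indeed, fix the inputs and signs with index above $k$, apply Lemma 2 with $a_F$ equal to the sum of all terms with $i\ne k$, and average.
2. Changing $\hat{\mathbf u}_k$ changes $V_k$ by at most $K$, because $0\le\ell_F\le K$.

Since $V_0$ is finite, these statements show that every $V_k$ is finite. With Hoeffding's lemma they give, for $t>0$,

$$\mathbb E_{\hat{\mathbf u}_k}e^{tV_k}\le e^{tV_{k-1}+t^2K^2/8},\qquad\text{and hence}\qquad\mathbb E\,e^{t(V_N-V_0)}\le e^{Nt^2K^2/8}.$$

Set $s=K\sqrt{\log(1/\beta)/(2N)}$ and $t=4s/K^2$. By Markov's inequality,

$$\mathbb P\{V_N>V_0+Ns\}\le e^{-tNs+Nt^2K^2/8}=e^{-2Ns^2/K^2}=\beta .$$

Outside this event, every $F\in\mathcal F$ and $\gamma>0$ satisfy

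$$\gamma\,\mathbb P_{\mathbf u}\{\ell_F(\mathbf u)\ge\gamma\}\le\mu_F\le\frac1N\sum_{i=1}^N\ell_F(\hat{\mathbf u}_i)+s+c\,\mathfrak R_N(\mathcal F).\tag{3}$$

Lemma 1 gives $\ell_F(\hat{\mathbf u}_i)\le|f(F^*(\hat{\mathbf u}_i))-f(\mathbf x^\lambda(\hat{\mathbf u}_i))|$, so (3) implies (1). $\square$

**Remark 1.** The proof works for any $c$ that satisfies (2). Szarek (1976) proved that $\|\mathbf v\|\le\sqrt2\,\mathbb E|\boldsymbol\sigma^{\mathsf T}\mathbf v|$ for all $\mathbf v\in\mathbb R^n$. With this inequality, $\sqrt nL$ in (1) can be replaced by $\sqrt2L$, which matches the constant obtainable from Maurer (2016). The theorem of BCDM does not need this refinement.

**Remark 2.** Inequality (3) involves $\delta$ and $\epsilon$ but not the barrier. The barrier and $\lambda$ may therefore be learned from the training sample, provided that they meet tolerances fixed in advance at each training input. BCDM's proof needs a fixed barrier, because their loss contains $\mathbf x^\lambda$. The tolerances themselves cannot depend arbitrarily on the sample, as EC.2 shows.

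# 5. Conclusion

The out-of-sample guarantee of BCDM follows from one comparison for a single observation and one exponential estimate. The comparison turns a Rademacher term directly into a centered loss. As a result, the pass through the sample that is needed for concentration also does the work of symmetrization and contraction. The hidden constraints enter only through the interval $\mathcal I(\mathbf u)$.

# Electronic Companion

## EC.1. Proofs of the two elementary facts

Both arguments are standard.

*Projection.* Let $\mathbf p$ and $\mathbf q$ be the projections of $\mathbf x$ and $\mathbf y$. First-order optimality gives $(\mathbf x-\mathbf p)^{\mathsf T}(\mathbf q-\mathbf p)\le0$ and $(\mathbf y-\mathbf q)^{\mathsf T}(\mathbf p-\mathbf q)\le0$. Adding them yields

$$\|\mathbf p-\mathbf q\|^2\le(\mathbf x-\mathbf y)^{\mathsf T}(\mathbf p-\mathbf q)\le\|\mathbf x-\mathbf y\|\,\|\mathbf p-\mathbf q\|.\qquad\square$$

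*Hoeffding's lemma.* The function $\psi(t)=\log\mathbb Ee^{tY}$ has $\psi(0)=0$ and $\psi'(0)=\mathbb EY$. Its second derivative is the variance of $Y$ under the probability measure with density $e^{tY-\psi(t)}$. This variance is at most $K^2/4$, since $Y$ stays within $K/2$ of the midpoint of its interval. Taylor's theorem gives $\psi(t)\le t\,\mathbb EY+t^2K^2/8$. $\square$

## EC.2. Why the tolerances are fixed before sampling

Let $u$ be uniform on $[0,1]$. Take $n=1$, $f(x)=x$, $\mathcal X(u)=[0,1]$, $\mathcal P=[-1,2]$, and $\delta=\lambda=1$. Let $\mathcal F$ contain only the constant model $F\equiv1$, so that $\mathfrak R_N(\mathcal F)=0$.

After seeing the sample, define a $\delta$-barrier that vanishes for $x\notin[-1/2,1]$. On that interval, let it equal $e^{2x-3}$ if $u$ is a training input and $e^{-1/4}$ otherwise. At a training input the barrier objective is $3-x$. Thus $x^\lambda=1$ there, and the empirical term in (1) is zero.

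Now set $\epsilon=-\lambda\log B_\delta(x^*(u),u)$, which equals $1/4$ for almost every $u$. For $\gamma=1/2$, the event in (1) requires $1-\tfrac14-\tfrac12<0$, so it has probability zero. The right side of (1) tends to one as $N\to\infty$. Hence, whatever the constants $K$ and $L_\infty$, the bound cannot hold for arbitrary sample-dependent tolerances.
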